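# Coding Saves at Most One Ninth of the Age of Information in Two-User Broadcast Erasure Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much coding can reduce the Age of Information (AoI) on a two-user memoryless broadcast packet erasure channel with feedback, when each user has a new one-slot packet in every slot. We prove a lower bound on the long-run expected weighted sum AoI. It covers nonlinear codes and codes that split packets, provided that decoding is exact and its timing does not depend on packet contents. For all erasure statistics and all weights, no such code saves more than $1/9$ of the age of optimal uncoded scheduling. If the two erasure probabilities are equal, the saving is at most $1/12$. If the weights are equal as well, the three coding actions of Chen and Saeedi Bidokhti are optimal among all such codes.

**Index Terms:** Age of Information, Network Coding, Lower Bounds, Feedback, Broadcast Packet Erasure Channels

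## I. Introduction

A receiver that monitors a changing source cares about how old its newest update is. This quantity is the Age of Information (AoI) [1]. When receivers share an unreliable channel, the transmitter must decide whom to serve. Kadota et al. [2] gave a lower bound for uncoded scheduling and showed that serving the user with the largest age is optimal in symmetric networks. Switching properties of optimal schedules are studied in [3], [4].

Coding offers another option. On a two-user broadcast packet erasure channel (BPEC) with feedback, the XOR of two overheard packets serves both users at once, and this achieves capacity [5]. Chen and Saeedi Bidokhti [6] brought the idea to AoI. They studied policies with three actions (two uncoded transmissions and the XOR) and derived a lower bound for general codes from the capacity region. The work [7] treats more users and age-rate tradeoffs, with lower bounds in terms of communication and arrival rates. Updates made of several symbols are considered in [8]. For noiseless MIMO broadcast channels, [9] reduces linear precoding to symbol scheduling.

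To our knowledge, these works do not determine how much a better code could gain in the model of [6]. Even on symmetric channels, the bound of [6] leaves room for savings of up to one half. A bound based on rates does not see that deliveries are irregular, or that an overheard packet grows old while it waits for a partner.

In this work, we compare codes directly with schedules. A code may split packets and mix them nonlinearly, but decoding must be exact and its timing may not depend on packet contents. For such codes, in the two-user model of [6], we make three contributions.

1. We write the age as the age on dedicated links plus an excess caused by sharing the channel. No code has a smaller excess than a schedule whose success probabilities are multiplied by $1/\gamma$, where $\gamma\in[3/4,1]$ is an explicit function of the channel. This bound is never below that of [6]. In its discounted form, $\gamma$ is the best possible constant on every channel.
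2. We deduce that coding saves at most $1/9$ of the optimal uncoded age, and at most $1/12$ if the erasure probabilities are equal. For comparison, coding can raise the throughput by $1/3$.
3. For equal erasure probabilities and equal weights, we show that no code improves on the three actions of [6].

All three rest on a reduction from arbitrary codes to a control problem with the three actions and one fictitious fourth action. We do not claim that $1/9$ or $1/12$ is attained.

Section II gives the model and the reduction. Section III proves the lower bound, and Section IV bounds the benefit of coding. Section V treats symmetric channels, and Section VI compares the bounds numerically. Appendix D extends the long-run bounds to vanishing decoding error.

## II. System Model

At the start of slot $k=1,2,\dots$, a packet $P_i(k)$ is generated for each user $i\in\{1,2\}$. Packets are independent and uniform on a finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$. The encoder sends $X(k)\in\mathcal X$. User $i$ receives it if $Z_i(k)=1$ and sees an erasure if $Z_i(k)=0$.

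The pairs $Z(k)=(Z_1(k),Z_2(k))$ are iid and independent of the packets, and are fed back after each slot. Let $\epsilon_i=\Pr(Z_i=0)<1$ and $\epsilon_{12}=\Pr(Z=(0,0))$. Define

$$p_i=1-\epsilon_i,\quad r=1-\epsilon_{12},\quad \rho_i=\frac{p_i}{r},\quad \sigma_i=1-\rho_i,\quad \gamma=1-\sigma_1\sigma_2 .$$

Thus $\sigma_i$ is the probability that user $i$ misses a transmission, given that somebody receives it. Since $r\le p_1+p_2$, we have $\sigma_1+\sigma_2\le1$ and $\gamma\ge3/4$. Also,

$$\gamma=\rho_1+\sigma_1\rho_2=\rho_2+\sigma_2\rho_1\ge\max(\rho_1,\rho_2)\ge\max(p_1,p_2).$$

### A. Codes

The *history* at slot $k$ consists of $Z(1),\dots,Z(k-1)$ and a shared random seed, independent of the packets and the channel. The history is known to everybody.

**Definition 1.** A *code* chooses $X(k)$ as an arbitrary function of the history and of the packets generated so far. For a fixed history, let $Y_i$ be the list of symbols that user $i$ has received. User $i$ *holds* $P_i(s)$ if $P_i(s)$ is a function of $Y_i$.

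Whether a packet is held thus depends only on the history, as in [9]. The age $h_i(k)$ is $k-s$, where $P_i(s)$ is the newest packet of user $i$ that it holds at the start of slot $k$. Until it holds one, $h_i(k)=h_i(1)+k-1$, where $h_i(1)$ is a given positive integer.

### B. The Expected Weighted Sum AoI

Fix weights $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$. With the normalization of [6], the expected weighted sum AoI (EWSAoI) of a code $\pi$ is

$$J^\pi=\limsup_{T\to\infty}\frac1{2T}\sum_{k=1}^T\mathbb E[\alpha_1h_1(k)+\alpha_2h_2(k)].$$

Let $J^*$ be its infimum over all codes. Let $J_{\rm u}$ be its infimum over *schedules*, which send the newest packet of one user, uncoded, in each slot.

Let $d_i(k)$ be the current age of the newest packet that user $i$ would hold if it received $X(k)$, with $d_i(k)=h_i(k)$ if it would gain no newer packet. This number is determined by the history, and

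$$h_i(k+1)=1+Z_i(k)\,d_i(k)+(1-Z_i(k))\,h_i(k).\tag{1}$$

We call $\alpha_1d_1(k)+\alpha_2d_2(k)$ the *cost* of slot $k$. Let $C^\pi$ be the upper limit of the expected average cost.

**Lemma 1.** For every code, $J^\pi=\frac12(B+C^\pi)$, where $B=\alpha_1/p_1+\alpha_2/p_2$. If $C^\pi<\infty$, then $\mathbb E[h_i(T)]=O(\sqrt T)$.

The proof is in Appendix A. The term $B$ is the weighted age on dedicated links, so coding can reduce only the excess $C^\pi$.

### C. A Four-Action System

Consider a controlled system with state $x=(h_1,w_1;h_2,w_2)$, where $0\le w_i\le h_i$. It starts with $w_i=h_i$. In each slot an action $A$ is chosen on the basis of the history.

| $A$ | Cost $c_A(x)$ | Effect |
|---|---|---|
| 1 | $\alpha_2h_2$ | $h_1\leftarrow0$ if $Z_1=1$; $w_1\leftarrow0$ if $Z\ne(0,0)$ |
| 2 | $\alpha_1h_1$ | $h_2\leftarrow0$ if $Z_2=1$; $w_2\leftarrow0$ if $Z\ne(0,0)$ |
| 3 | $\alpha_1w_1+\alpha_2w_2$ | $h_i\leftarrow w_i$ for each $i$ with $Z_i=1$ |
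| 4 | $\alpha_1h_1+\alpha_2h_2$ | the effects of both action 1 and action 2 |

Denote the resulting random state by $x_A$. The next state is $x_A+\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

Actions 1–3 are those of [6]. There, $w_i$ is the age of the newest packet for user $i$ that reached either user, and action 3 sends the XOR (in general, a modular sum) of those packets with $w_i<h_i$. We write $w_i=h_i$ for an empty queue, where [6] writes $w_i=0$. Action 4 is fictitious.

Let $C_n$ be the infimum of the long-run average cost when actions $1,\dots,n$ are allowed. For $n=2$ the variables $w_i$ play no role, and the cost depends on the channel only through $(p_1,p_2)$. We write $C_2=S(p_1,p_2)$. By Lemma 1,

$$J_{\rm u}=\tfrac12\big(B+S(p_1,p_2)\big),\qquad J^*\le\tfrac12(B+C_3).$$

**Lemma 2.** For every code there is a policy for the four-action system whose cost is at most that of the code, in every slot and for every history. Hence $J^*\ge\frac12(B+C_4)$.

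*Proof.* In this proof, $h_i,w_i$ denote the state of the four-action system. The code enters through $d_i=d_i(k)$. We maintain two properties at the start of each slot $k$, for $i=1,2$ and for each fixed history:

- **(I1)** Each packet $P_i(s)$ with $s>k-h_i$ is independent of $Y_i$.
- **(I2)** As a function of the packets, $(Y_1,Y_2)$ does not depend on any $P_i(s)$ with $s>k-w_i$.

Both hold for $k=1$. Each remains true when its variable, $h_i$ or $w_i$, is set to zero, because it then concerns only future packets. Each also remains true in a slot that adds nothing to the observations it refers to.

Suppose $d_1<h_1$, and put $s=k-d_1$. By (I1), $P_1(s)$ is uniform on $\mathcal X$ given $Y_1$. It is also a function of $(Y_1,X(k))$. For each value of $Y_1$, the decoding map from $\mathcal X$ to $\mathcal X$ is therefore onto, and hence bijective. So

$$X(k)=\phi_{Y_1}(P_1(s)),\quad\text{where each }\phi_y\text{ is a bijection.}\tag{2}$$

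The same holds with the users exchanged. We distinguish three cases.

*(a) $d_i<w_i$ for some $i$, say $i=1$.* Choose action 1. By (I2), $(Y_1,Y_2)$ does not depend on $P_1(s)$. By (2), $X(k)$ is then uniform conditionally on all other packets. In particular, it is independent of $Y_2$ and the packets of user 2 jointly. Thus (I1) persists for user 2, and $d_2\ge h_2$. The cost of the code is therefore at least $c_1$. By (2), (I2) also persists for user 2. For user 1, a variable is set to zero whenever the corresponding observations change.

*(b) $d_i\ge w_i$ for both users, and $d_i<h_i$ for some $i$, say $i=1$.* Choose action 3. The cost of the code is at least $c_3$. Since $s\le k-w_1$, (2) shows that (I2) persists for both users. If user $j$ receives, then $h_j\leftarrow w_j$, and (I1) for that user follows from (I2).

*(c) $d_i\ge h_i$ for both users.* Choose action 4. The cost of the code is at least $c_4$, and a variable is set to zero whenever the corresponding observations change. ∎

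Action 4 thus accounts for all transmissions that only prepare later deliveries. It credits a user with a whole new packet upon any such reception.

We will use discounted values. Fix $n\in\{2,3,4\}$ and $\beta\in(0,1)$, and allow real states. Let $U(x)$ be the minimum expected sum of costs from state $x$, with weight $\beta^{k-1}$ on slot $k$. Define

$$V(x)=\beta U(x+\mathbf 1),\qquad Q_A(x)=c_A(x)+\mathbb E V(x_A),\qquad u_\beta=(1-\beta)U(\mathbf 1).$$

Bellman's equation is $U=\min_{A\le n}Q_A$.

**Lemma 3.**

(a) $U$ and $V$ are concave, nondecreasing and Lipschitz.

(b) For $y\ge0$, we have $V(y\mathbf 1)\le U(y\mathbf 1)$ and $V(y\mathbf 1)-V(\mathbf 0)\le u_\beta y$.

(c) $u_\beta\to C_n$ as $\beta\to1$.

The proof is in Appendix B.

## III. A Lower Bound

**Theorem 1.** For every two-user BPEC, all weights, and every code $\pi$ as in Definition 1,

$$J^\pi\ \ge\ \frac12\left(B+S\Big(\frac{p_1}{\gamma},\frac{p_2}{\gamma}\Big)\right)\ \ge\ \frac12\big(B+\gamma\,S(p_1,p_2)\big).$$

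**Remark 1.** Let $\Gamma=(\sum_i\sqrt{\alpha_i/p_i})^2$, so that $\Gamma\le2B$. By [2, Theorem 6], schedules satisfy $J_{\rm u}\ge(\Gamma+1)/4$. Applying this at the success probabilities $p_i/\gamma$, Theorem 1 gives

$$J^\pi\ge\tfrac12(1-\gamma)B+\tfrac14(\gamma\Gamma+1)\ge\tfrac14(\Gamma+1).$$

The scheduling bound of [2] therefore holds for codes too. It is the minimum of $\frac14(1+\sum_i\alpha_i/R_i)$ over the time-sharing rate pairs. The bound of [6, Theorem 1] minimizes the same expression over a larger set, so Theorem 1 is never weaker than it.

### A. The Value Function of Scheduling

Consider scheduling with success probabilities $\lambda_1,\lambda_2\in(0,1]$. The functions $U,V$ then depend only on $h=(h_1,h_2)$. Put $\Delta(h)=V(h)-V(0,h_2)$ and

$$D_1(h)=V(h)-Q_1(h)=\lambda_1\Delta(h)-\alpha_2h_2 .$$

Define $D_2$ symmetrically, and let $D=\max(D_1,D_2)=V-U$.

**Lemma 4.** The following hold, as do their versions with the users exchanged.

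(a) $D_1$ is nondecreasing in $h_1$ and nonincreasing in $h_2$.

(b) $\lambda_1\Delta(h)\le\alpha_2\max(h_1,h_2)$.

The proof is in Appendix C. Part (a) yields a switching structure of the kind found in [3], [4].

### B. Comparison with the Four-Action System

Take $\lambda_i=p_i/\gamma$. With a state $x$ of the four-action system, associate the points

$$x^1=(h_1,w_2),\qquad x^2=(w_1,h_2),\qquad x^0=(w_1,w_2).$$

For a function $f$ of two variables, define

$$\hat f(x)=\frac{\rho_2f(x^1)+\rho_1f(x^2)-\rho_1\rho_2f(x^0)}{\gamma}.$$

If $w_i=h_i$ for both users, then $\hat f(x)=f(h)$.

**Lemma 5.** For every state $x$ and every action $A\in\{1,2,3,4\}$,

$$\hat U(x)\le c_A(x)+\beta\,\mathbb E\hat U(x_A+\mathbf 1).$$

*Proof.* Let $G_A=\hat V(x)-\mathbb E\hat V(x_A)-c_A(x)$. Since $\hat U=\hat V-\hat D$, we must show that $G_A\le\hat D(x)$.

*Action 1.* The first coordinate of $x^1$ is set to zero with probability $p_1$. Those of $x^2$ and $x^0$ are set to zero with probability $r$. Using $\rho_1r=p_1=\gamma\lambda_1$, we get

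$$\begin{aligned}G_1&=\lambda_1\big[\rho_2\Delta(x^1)+\Delta(x^2)-\rho_2\Delta(x^0)\big]-\alpha_2h_2\\&=\rho_2D_1(x^1)+D_1(x^2)-\rho_2D_1(x^0).\end{aligned}$$

By Lemma 4(a), the function $D-D_1=\max(D_2-D_1,0)$ is nondecreasing in its second argument. Its value at $x^2$ is thus at least its value at $x^0$. Since it is nonnegative, $\hat D(x)\ge\hat D_1(x)$. Moreover,

$$\gamma\big(\hat D_1(x)-G_1\big)=\sigma_1\rho_2\big[\sigma_2D_1(x^1)+\rho_2D_1(x^0)-D_1(x^2)\big].$$

This is nonnegative, because Lemma 4(a) gives $D_1(x^2)\le D_1(x^0)\le D_1(x^1)$. Action 2 is symmetric.

*Action 3.* The point $x^i$ moves to $x^0$ with probability $p_i$, and $x^0$ stays fixed. Hence $G_3=R-c_3(x)$, where

$$R=\rho_2\big[D_1(x^1)-D_1(x^0)\big]+\rho_1\big[D_2(x^2)-D_2(x^0)\big]\ge0 .$$

Since $D(x^i)\ge D_i(x^i)$,

$$\gamma\hat D(x)\ge R+\rho_2D_1(x^0)+\rho_1D_2(x^0)-\rho_1\rho_2D(x^0).$$

The value $D(x^0)$ equals $D_1(x^0)$ or $D_2(x^0)$. In either case, the last three terms are a combination of these two numbers with coefficients in $[0,\gamma]$. Also, $D_1(x^0)\ge-\alpha_2w_2$ and $D_2(x^0)\ge-\alpha_1w_1$. Therefore $\gamma\hat D(x)\ge R-\gamma c_3(x)\ge\gamma G_3$.

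*Action 4.* By symmetry, assume $h_1\le h_2$. Replacing action 2 by action 4 raises the cost by $\alpha_2h_2$. It lowers the expected value of $V$ at the three updated points as follows:

- at $x^1$, by $p_1\Delta(h_1,0)$;
- at $x^2$, by $p_2\Delta(w_1,0)+(r-p_2)\Delta(w_1,h_2)$;
- at $x^0$, by $r\Delta(w_1,0)$.

The terms in $\Delta(w_1,0)$ cancel, since $\rho_1p_2=\rho_1\rho_2r$. We obtain

$$G_4-G_2=\lambda_1\big[\rho_2\Delta(h_1,0)+\sigma_2\Delta(w_1,h_2)\big]-\alpha_2h_2 .$$

This is at most zero by Lemma 4(b), since $w_1\le h_1\le h_2$. Thus $G_4\le G_2\le\hat D(x)$. ∎

### C. Proof of Theorem 1

Iterate Lemma 5 along any policy. The terminal term vanishes, because $\hat U$ is Lipschitz and the state grows at most linearly. So the discounted cost of the four-action system is at least $\hat U$, and $\hat U(\mathbf 1)=U(\mathbf 1)$. Lemma 3(c) gives $C_4\ge S(p_1/\gamma,p_2/\gamma)$. The first inequality now follows from Lemma 2.

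For the second inequality, let $U,V,D,u_\beta$ refer instead to scheduling with probabilities $(p_1,p_2)$. Put $s=1/\gamma$ and $F(h)=V(sh)/s^2$.

Run a schedule with success probabilities $(sp_1,sp_2)$. For action $i$ in a state $h\ge\mathbf 1$, the cost plus the expected value of $F$ after the action's effect equals $F(h)-D_i(y)/s$, where $y=sh$. We have

$$U(y)=V(y-\mathbf 1)+(1-\beta)U(y)\ge V(y-\mathbf 1)+u_\beta .$$

Together with concavity and $s\ge1$, this gives

$$sD(y)\le s\big[V(y)-V(y-\mathbf 1)\big]-su_\beta\le V(y)-V(y-s\mathbf 1)-su_\beta .$$

Hence $F(h)-D_i(y)/s\ge F(h-\mathbf 1)+\gamma u_\beta$. Summing over $T$ slots, the expected total cost is at least

$$T\gamma u_\beta+F(h(1)-\mathbf 1)-\mathbb EF(h(T+1)-\mathbf 1).$$

If the average cost is finite, the last term is $O(\sqrt T)$ by Lemma 1. So $S(sp_1,sp_2)\ge\gamma u_\beta$. Letting $\beta\to1$ completes the proof. ∎

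### D. Tightness of the Factor $\gamma$

**Proposition 1.** For every $\beta$ and all initial ages, the discounted cost of every code is at least the optimal discounted cost of scheduling with probabilities $p_i/\gamma$. For every channel and all weights, this statement fails if $\gamma$ is replaced by any $\gamma'>\gamma$.

*Proof.* The first claim follows from Lemmas 2 and 5. For the second, take $h_i(1)=\lceil M/(\alpha_ip_i)\rceil$ with $M$ large, and use the following three-action code.

Play action 2 until somebody receives. If user 2 missed that slot, play action 1 until somebody receives. Then finish serving both users, using action 3 if both are still waiting and an uncoded action otherwise. Afterwards, act arbitrarily.

The initial ages are charged only in the first two phases. Each phase has mean length $1/r$, and the second occurs with probability $\sigma_2$. For fixed $\beta$, the discounted cost is thus at most

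$$\frac Mr\Big(\frac1{p_1}+\frac{\sigma_2}{p_2}\Big)+O(1)=\frac{M\gamma}{p_1p_2}+O(1).$$

Now consider any schedule with probabilities $p_i/\gamma'$, and let $\tau$ be its first successful slot. Each slot up to $\tau$ costs at least $M\gamma'/(p_1p_2)$ times its success probability. The discounted cost is therefore at least $M\gamma'\,\mathbb E[\beta^{\tau-1}]/(p_1p_2)$. The time $\tau$ is dominated by a geometric variable that does not depend on the schedule. Taking $\beta$ close to 1, and then $M$ large, proves the claim. ∎

## IV. The Benefit of Coding

**Theorem 2.** For every two-user BPEC and all weights, codes as in Definition 1 satisfy

$$1-\frac{J^*}{J_{\rm u}}\le\min\Big(\frac{\sigma_1\sigma_2}{2},\ \frac19\Big).$$

If $\epsilon_1=\epsilon_2$, then for all weights, with $\sigma=\sigma_1=\sigma_2$,

$$1-\frac{J^*}{J_{\rm u}}\le\frac{\sigma^2}{3}\le\frac1{12}.$$

*Proof.* Write $S=S(p_1,p_2)$. Theorem 1 gives

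$$1-\frac{J^*}{J_{\rm u}}\le\sigma_1\sigma_2\,\frac{S}{B+S}.\tag{3}$$

Suppose first that $p_1=p_2=p$. Serve the users in turn, each until it receives. A user's inter-delivery time $I$ is then a sum of two independent geometric variables of mean $1/p$. Its average age is $\mathbb E[I(I+1)]/(2\mathbb E I)=3/(2p)$. Hence $S\le B/2$, and the second claim follows from (3) and $\sigma\le1/2$.

In general, label the users so that $\alpha_2/p_1\ge\alpha_1/p_2$. Write $m=\alpha_1/p_2$ and $\alpha_2/p_1=mt^2$, with $t\ge1$. Serve user 1 if $h_1\ge th_2$, and user 2 otherwise. Consider the Lyapunov function

$$L(h)=m(t-1)h_1+mt\min(h_1,h_2).$$

When user 1 is served, a success lowers $L$ by at least $mt^2h_2=\alpha_2h_2/p_1$. When user 2 is served, a success lowers $L$ by at least $mh_1=\alpha_1h_1/p_2$. In both cases the expected decrease covers the cost of the slot. Since $L\ge0$ and $L(h+\mathbf 1)=L(h)+m(2t-1)$, we conclude that $S\le m(2t-1)$.

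Put $\kappa=p_1/p_2$. Then $B=m(1/\kappa+\kappa t^2)$, and

$$\frac1\kappa+\kappa t^2-\Big(1+\frac\kappa2\Big)(2t-1)=\kappa\Big(t-\frac1\kappa-\frac12\Big)^2+\frac\kappa4>0 .$$

Thus $S/(B+S)\le2/(4+\kappa)\le1/2$. Finally, $r\le p_1+p_2$ gives $\sigma_1\sigma_2\le\kappa/(1+\kappa)^2$. The right side of (3) is therefore at most

$$\frac{2\kappa}{(1+\kappa)^2(4+\kappa)}.$$

This is less than $1/9$, because $(1+\kappa)^2(4+\kappa)-18\kappa=\kappa^3+(6\kappa^2-9\kappa+4)$ and the quadratic has no real root. ∎

**Remark 2.** For $\epsilon_1=\epsilon_2$, the capacity region of [5] gives a relative gain in sum throughput of $\sigma/(2-\sigma)$. This is of first order in $\sigma$, whereas the saving in age is at most of second order.

## V. Symmetric BPECs

**Theorem 3.** Suppose that $\epsilon_1=\epsilon_2$ and $\alpha_1=\alpha_2$, with any correlation between the erasures. Then $J^*=\frac12(B+C_3)$. That is, the infimum of the EWSAoI over the three-action policies of [6] equals its infimum over all codes as in Definition 1.

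*Proof.* Let $\alpha=1/2$, $p=p_1=p_2$ and $q=r-p\le p$. Let $U,V$ be the values of the four-action system. They are invariant under exchanging the users. We show that action 4 is never needed.

From state $\mathbf 1$, serving the user with the larger age costs $\alpha\min(h_1,h_2)$ per slot. This has mean at most $\alpha/p$, so $u_\beta\le\alpha/p$. By Lemma 3(b),

$$V(y\mathbf 1)-V(\mathbf 0)\le\alpha y/p .\tag{4}$$

*Step 1: $V(y,y;0,0)=V(y,0;0,0)$ for all $y\ge0$.* For integers $t\ge0$, put

$$\xi_t=(y+t,t;t,t),\qquad \xi'_t=(y+t,y+t;t,t),\qquad \omega_t=V(\xi'_t)-V(\xi_t).$$

The numbers $\omega_t$ are nonnegative and bounded, by Lemma 3(a). We claim that for $t\ge1$,

$$U(\xi'_t)-U(\xi_t)\le\epsilon_{12}\,\omega_t .\tag{5}$$

At $\xi_t$ we have $w_2=h_2$. Action 1 then costs no more than action 3 and leads to a coordinatewise smaller or equal state. So one of the actions 1, 2, 4 is optimal at $\xi_t$.

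If action 1 or 4 is optimal, use the same action at $\xi'_t$. The costs agree, and the resulting states agree unless $Z=(0,0)$. This gives (5).

If action 2 is optimal, use action 1 at $\xi'_t$. Then

$$\begin{aligned}Q_1(\xi'_t)-Q_2(\xi_t)={}&-\alpha y+\epsilon_{12}\omega_t+p\big[V(0,0;t,t)-V(y+t,t;0,0)\big]\\&+q\big[V(y+t,0;t,t)-V(y+t,t;t,0)\big].\end{aligned}$$

The first bracket is at most zero, by symmetry and monotonicity. For the same reasons, $V(y+t,t;t,0)\ge V(t,0;t,t)$. By concavity in $h_1$ and (4), the second bracket is at most

$$V(y+t,0;t,t)-V(t,0;t,t)\le\frac yt\big[V(t,0;t,t)-V(0,0;t,t)\big]\le\frac{\alpha y}{p}.$$

Since $q\le p$, (5) follows.

Inequality (5) gives $\omega_{t-1}\le\beta\epsilon_{12}\omega_t$ for all $t\ge1$. Boundedness forces $\omega_0=0$.

*Step 2: action 4 is dominated.* Assume $h_1\le h_2$, and compare actions 2 and 4.

- If $Z=(0,0)$, they have the same effect.
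- If $Z=(0,1)$, they lead to $(h_1,w_1;0,0)$ and $(h_1,0;0,0)$. These have the same value by Step 1 and monotonicity.
- If $Z_1=1$, which has probability $p$, both resulting states lie between $\mathbf 0$ and $h_2\mathbf 1$. By (4), their values differ by at most $\alpha h_2/p$.

Action 4 costs $\alpha h_2$ more than action 2, so $Q_2\le Q_4$. Symmetrically, $Q_1\le Q_4$ if $h_2\le h_1$.

The three-action and four-action systems thus have the same discounted values for every $\beta$. Lemma 3(c) gives $C_3=C_4$, and Lemma 2 completes the proof. ∎

## VI. Numerical Results and Discussion

For equal erasure probabilities and equal weights, serving the user with the larger age is an optimal schedule [2, Theorem 5], so $S(p,p)=1/(2p)$. Theorem 1 then gives

$$\frac{3-\sigma^2}{4p}\le J^*\le\frac3{4p}=J_{\rm u},$$

while the bound of [6] is $\frac14(1+1/p+1/r)$. The table evaluates these expressions for independent erasures of probability $\epsilon$.

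| $\epsilon$ | Bound of [6] | Theorem 1 | Optimal schedule |
|---|---|---|---|
| 0.1 | 0.780 | 0.831 | 0.833 |
| 0.3 | 0.882 | 1.052 | 1.071 |
| 0.5 | 1.083 | 1.444 | 1.500 |
| 0.7 | 1.574 | 2.359 | 2.500 |
| 0.9 | 4.066 | 6.939 | 7.500 |

Some care is needed when comparing with the gains reported in [6]. Its Theorem 3 gives a strict gain for randomized policies when $1-2\epsilon+\epsilon_{12}<0$. That expression is the probability that both users receive, so no channel meets the condition. Likewise, the family $\epsilon_{12}=\epsilon^2/5$ used in its simulations defines a channel only for $\epsilon\le5-\sqrt{20}\approx0.528$.

Two questions remain. Proposition 1 shows that $\gamma$ is tight for large initial ages, but the largest long-run saving may be well below $1/9$. Also, we do not know whether $C_3=C_4$ for all channels and weights. If so, Lemma 2 would extend Theorem 3 to every two-user BPEC.

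## Appendix A. Proof of Lemma 1

The pair $Z(k)$ is independent of the history. Taking expectations in (1) and summing gives

$$p_i\sum_{k=1}^T\mathbb Eh_i(k)=T+p_i\sum_{k=1}^T\mathbb Ed_i(k)+h_i(1)-\mathbb Eh_i(T+1).\tag{6}$$

If $C^\pi=\infty$, then $J^\pi=\infty$ because $d_i\le h_i$. Otherwise, (6) shows that $\sum_{k\le T}\mathbb Eh_i(k)=O(T)$. Ages grow by at most one per slot, so

$$\sum_{k\le T}h_i(k)\ge\tfrac12\max\big(h_i(T+1)-h_i(1),0\big)^2.$$

Hence $\mathbb Eh_i(T+1)=O(\sqrt T)$. Multiply (6) by $\alpha_i/(2Tp_i)$, sum over $i$, and let $T\to\infty$. ∎

## Appendix B. Proof of Lemma 3

(a) The costs and the transition maps are linear with nonnegative coefficients, and are 1-Lipschitz in the maximum norm. Value iteration from zero therefore produces concave, nondecreasing functions with Lipschitz constant at most $1/(1-\beta)$. It converges to $U$, since the cost of slot $k$ grows at most linearly in $k$.

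(b) Let $\varphi(y)=U(y\mathbf 1)$. At state $\mathbf 0$, every action is free and has no effect. So $\varphi(0)=\beta\varphi(1)$, and $\varphi(1)-\varphi(0)=u_\beta$. The function

$$V(y\mathbf 1)-U(y\mathbf 1)=\beta[\varphi(y+1)-\varphi(y)]-(1-\beta)\varphi(y)$$

is nonincreasing by (a), and it vanishes at $y=0$. Concavity also gives $V(y\mathbf 1)-V(\mathbf 0)=\beta[\varphi(y+1)-\varphi(1)]\le u_\beta y$.

(c) We use the standard vanishing-discount method; see [10]. Every initial state is at least $\mathbf 1$, so every policy has discounted cost at least $U(\mathbf 1)$. For a nonnegative sequence, the upper limit of the Cesàro means is at least that of the Abel means. Thus $C_n\ge\limsup_{\beta\to1}u_\beta$.

The numbers $u_\beta$ are bounded, as one sees by tossing a fair coin between actions 1 and 2. Now use a stationary policy that attains the minimum in Bellman's equation. Its cost $c(k)$ in slot $k$ satisfies $\mathbb Ec(k)=\mathbb EU(x(k))-\beta\,\mathbb EU(x(k+1))$. By concavity of $\varphi$, we have $U(x)\le U(\mathbf 1)+u_\beta(h_1+h_2)$. Therefore

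$$\sum_{k\le T}\mathbb Ec(k)\le U(x(1))+Tu_\beta+(1-\beta)u_\beta\sum_{k\le T}\mathbb E[h_1(k)+h_2(k)].$$

In the four-action system, (1) and (6) hold with "$\le$", where $\alpha_id_i$ is the cost charged to user $i$. So the last sum is at most $K(T+\sum_{k\le T}\mathbb Ec(k))$, with $K$ independent of $\beta$ and $T$. For $\beta$ close to 1, it follows that

$$C_n\le u_\beta\,\frac{1+(1-\beta)K}{1-(1-\beta)Ku_\beta}.$$

Hence $C_n\le\liminf_{\beta\to1}u_\beta$. ∎

## Appendix C. Proof of Lemma 4

(a) Monotonicity in $h_1$ follows from that of $V$. For $h_2$, fix $\delta>0$ and write $\partial f(h)=[f(h_1,h_2+\delta)-f(h)]/\delta$. Put

$$g(y)=\partial V(0,y),\qquad N=\sup_h\,[\partial V(h)-g(h_2)].$$

By Lemma 3(a), $g$ is nonnegative and nonincreasing, and $0\le N<\infty$. We have

$$\begin{aligned}\partial Q_1(h)&=\alpha_2+\lambda_1g(h_2)+(1-\lambda_1)\partial V(h)\le g(h_2)+\alpha_2+(1-\lambda_1)N,\\ \partial Q_2(h)&=(1-\lambda_2)\partial V(h)\le g(h_2)+(1-\lambda_2)N .\end{aligned}$$

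Also, $\partial V(h)=\beta\,\partial U(h+\mathbf 1)\le\beta\max_i\partial Q_i(h+\mathbf 1)$, and $g(h_2+1)\le g(h_2)$. Consequently,

$$N\le\max\{\alpha_2+(1-\lambda_1)N,\ (1-\lambda_2)N\}.$$

Either alternative implies $N\le\alpha_2/\lambda_1$. Thus $\partial D_1(h)=\lambda_1[\partial V(h)-g(h_2)]-\alpha_2\le0$.

(b) By Lemma 3(b), $D_1(y,y)\le D(y,y)\le0$. This is the claim for $h_1=h_2$, and monotonicity extends it to $h_1<h_2$. For $h_1>h_2>0$, concavity gives $\Delta(h)\le(h_1/h_2)\Delta(h_2,h_2)\le\alpha_2h_1/\lambda_1$. The case $h_2=0$ follows by continuity. ∎

## Appendix D. Vanishing Error and Overhead

Measure entropy with logarithms to base $|\mathcal X|$. An *$\eta$-code* may send symbols from an alphabet of size at most $|\mathcal X|^{1+\eta}$. Its user $i$ holds $P_i(s)$ if $H(P_i(s)\mid Y_i)\le\eta$ for the given history. This allows short headers and, by Fano's inequality, a small error probability for each history.

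**Proposition 2.** For a fixed channel and fixed weights, every $\eta$-code satisfies $J^\pi\ge\frac12(B+C_4)-o(1)$ as $\eta\to0$, uniformly in the code and in $|\mathcal X|$. Hence the lower bounds in Theorems 1–3 hold for $\eta$-codes up to $o(1)$.

*Proof.* Lemma 1 is unchanged. Fix a slot $t$ and an integer $\ell$ with $2^{\ell+1}\eta\le1$. Condition on all packets generated before $t$. Start the four-action system at slot $t$ in state $\mathbf 1$, and run it for $\ell$ slots, choosing actions as in Lemma 2.

Let $Y=(Y_1,Y_2)$. Let $R_i$ consist of all packets except the $P_i(s)$ with $s>k-w_i$. With $\theta_t=0$ and $\theta_{k+1}=2\theta_k+2\eta$, replace (I1) and (I2) by

$$I(P_i(s);Y_i)\le\theta_k\quad(s>k-h_i),\qquad H(Y\mid R_i)\le\theta_k .$$

If $d_1<h_1$ and $s=k-d_1$, then $I(P_1(s);X(k)\mid Y_1)\ge1-\theta_k-\eta$. In place of (2) we get

$$H(X(k)\mid Y_1,P_1(s))\le\theta_k+2\eta .$$

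This preserves the new (I2) for user 2 in case (a), and for both users in case (b). The new (I2) implies the new (I1) when $h_i\leftarrow w_i$.

In case (a), we also have $H(X(k)\mid Y,R_1)\ge I(P_1(s);X(k)\mid Y,R_1)\ge1-\theta_k-\eta$. Hence $I(X(k);Y,R_1)\le\theta_k+2\eta$. For $s'>k-h_2$, this gives

$$I(P_2(s');Y_2,X(k))\le\theta_{k+1}<1-\eta .$$

So the new (I1) persists for user 2, and $d_2\ge h_2$. The remaining steps of Lemma 2 are unchanged.

Let $U$ be the value of the four-action system. The expected discounted cost of the code over slots $t,\dots,t+\ell-1$ is thus at least $U(\mathbf 1)-\beta^\ell U((\ell+1)\mathbf 1)$. Averaging over $t$ gives

$$C^\pi\ge u_\beta-(1-\beta)\beta^\ell U((\ell+1)\mathbf 1).$$

As $\eta\to0$, we may let $\ell\to\infty$. Then let $\beta\to1$ and apply Lemma 3(c). ∎
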